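# Filtered Primal-Dual Flow Matching for Sample-Wise Constrained Generation with Nearly Linear Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study flows that stay close to a data distribution while placing probability at least $b$ on a set known through a membership oracle. For velocity error $\nu$, Huan, Lu and Aeron bound both the total variation (TV) error and the constraint shortfall by $O(\nu^{1/2})$. Their regularity assumption excludes the jump that the optimal density makes across the constraint boundary. Working with a Gaussian source and the independent coupling, we allow this jump and require no regularity of the learned velocity. An explicit filter turns that velocity into a deterministic flow with TV error $O(\nu^\gamma)$ for every
$$\gamma<\gamma^*=\min\Big\{\frac{2\alpha}{\alpha+1},\frac{2\beta}{2\beta+1}\Big\}.$$
Here $\alpha\in(0,1]$ measures the codimension of the boundary and $\beta\ge2$ is the smoothness of the data. For smooth data and a piecewise smooth boundary, the error is $\nu^{1-o(1)}$. After $O(\log(1/\nu))$ dual steps, the constraint holds with no shortfall, with high probability. Matching lower bounds show that $\gamma^*$ is the optimal exponent.

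## 1 Introduction

In scientific uses of generative models, a sample often has to pass a test before it has any value. A molecule must have valid valences, and a simulated trajectory must have a small residual. Such tests usually return a single bit. One then wants a model that passes at a prescribed rate and otherwise changes the data distribution as little as possible.

Huan, Lu and Aeron [1] address this problem with Primal-Dual Flow Matching (PDFM). Suppose the learned velocities have $L^2$ error $\nu$. Their Theorem 3.5 gives TV distance $O(\sqrt\nu)$ from the constrained optimum and a pass rate of $b-O(\sqrt\nu)$. Their Theorem 4.5 gives an asymptotic version for dual ascent. Both use a KL bound for smooth targets [2]. For continuous data, however, an active constraint makes the optimum discontinuous.

**Related work:** Standard TV bounds for flow matching (FM) and diffusion samplers fall into two groups. (a) Bounds for deterministic samplers assume control of derivatives of the learned field [2–5]. (b) Bounds for stochastic samplers need only $L^2$ accuracy [6], and with early stopping they give order $\nu^{2/3}$ for a target with a jump. Appendix A gives further comparisons and the origins of our tools.

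Our **main contributions** are as follows.

1. We raise the exponent from $1/2$ to any $\gamma<1$ for smooth data and piecewise smooth boundaries (Theorem 3.3). If the data have only a Lipschitz score, we obtain any $\gamma<4/5$. The theorem also covers fractal boundaries. Its constant is polynomial in the dimension and uniform in the dual variable.
2. We replace the asymptotic, approximate constraint guarantee by exact feasibility after logarithmically many training calls (Theorem 4.2). This includes the regime $Q(\mathcal C)\ge b$, which [1] treats only empirically.
3. We prove that $\gamma^*$ is optimal, even given a large budget of membership queries (Theorem 5.1). We also show that an unfiltered flow can have error of order $\sqrt\nu$ (Proposition 5.2).

## 2 Constrained Generation Setup

Let $Q$ be a distribution on $\mathbb R^d$ with density $q$. Let $\mathcal C$ be closed, with $a=Q(\mathcal C)>0$, and let $b\in(0,1)$. The problem is
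$$\text{minimize }\ \mathrm{KL}(Q\|P)\quad\text{subject to}\quad P(\mathcal C)\ge b.\tag{OPT}$$
For $\omega\in[0,1]$, define $P_\omega$ and its pass rate by
$$p_\omega=\frac{(\mathbf 1_{\mathcal C}+\omega\mathbf 1_{\mathcal C^c})\,q}{a+\omega(1-a)},\qquad \pi(\omega)=P_\omega(\mathcal C)=\frac{a}{a+\omega(1-a)}.$$
These distributions are mixtures of the same two conditionals of $Q$, so
$$\|P_\omega-P_{\omega'}\|_{\rm TV}=|\pi(\omega)-\pi(\omega')|.\tag{1}$$

For $0<a<1$, the minimizer $P^{(\lambda)}$ of $\mathrm{KL}(Q\|P)+\lambda(b-P(\mathcal C))$ is the member of this family whose pass rate $\pi$ solves
$$\lambda=\frac{1-a}{1-\pi}-\frac a\pi\tag{2}$$
[1, proof of Lemma D.2]. Thus $\omega$ reparameterizes the dual variable, with $\omega=1$ at $\lambda=0$ and $\omega=0$ at $\lambda=\infty$.

**Lemma 2.1.** *Let $0<a<1$. At most one $P^{(\lambda)}$ has a positive continuous density on $\mathbb R^d$. If $q$ is positive and continuous, it is $P^{(0)}=Q$.*

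The proof is in Appendix C. Assumption 3.2 of [1] asks for a bounded score on $\mathbb R^d$ along the entire path, including its endpoint. It can therefore hold for at most one multiplier. A guarantee for a range of multipliers has to allow jumps.

### 2.1 Problem Regimes and Learning Objective

The solution of (OPT) is $P^*=P_{\omega^*}$, where $\pi(\omega^*)=\pi^*:=\max\{a,b\}$. For $a<b$ this is [1, Lemma 2.2], and for $a\ge b$ the solution is $Q$. In both regimes we seek one deterministic flow whose law is feasible and close to $P^*$. It may not call the oracle while sampling.

## 3 Constraint Guarantees with a Filtered FM Parameterization

Let $x_0\sim N(0,I)$ and $x_1\sim P_\omega$ be independent. Put
$$x_t=(1-t)x_0+tx_1,\qquad u^\omega(x,t)=\mathbb E[x_1-x_0\mid x_t=x].$$
For a set $A$, write $A^r=\{y:\operatorname{dist}(y,A)\le r\}$.

**Assumption 3.1.** There are $B\ge1$, $\alpha\in(0,1]$, an integer $\beta\ge2$, a closed set $\Gamma$, and a probability measure $F$ with positive density $f$, such that $q=hf$ and:

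- (a) $\log f\in C^\beta$, $\|\nabla^j\log f\|_{\rm op}\le B$ for $2\le j\le\beta$, and $\mathbb E_F|X|^2\le B$;
- (b) $0\le h\le B$, $a\ge1/B$, and both $h$ and $\mathbf 1_{\mathcal C}$ are locally constant outside $\Gamma$;
- (c) $F(\Gamma^r)\le Br^\alpha$ for all $r>0$.

The basic case is $h=1$ and $\Gamma=\partial\mathcal C$. Any compactly supported measure convolved with a Gaussian satisfies (a) for every $\beta$, because the relevant derivatives are, up to a constant quadratic term, cumulants of uniformly bounded variables. Hence both synthetic examples in [1, Sections 5.1–5.2] satisfy the assumption with $\alpha=1$ and every $\beta$. In the second, $h$ is a multiple of the indicator of the ball.

**Assumption 3.2.** For each $\omega$ used, training returns a Borel field $u_\theta^\omega$ with
$$\int_0^1\mathbb E|u_\theta^\omega(x_t,t)-u^\omega(x_t,t)|^2\,dt\le\nu^2,\qquad 0<\nu<1.$$

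This is the accuracy condition in [1, Assumption 3.2], without the accompanying regularity conditions.

**The filter.** Fix $0<\gamma<\gamma^*$ and set
$$\delta=\frac{\gamma^*-\gamma}{4\beta+2},\qquad R=\nu^{-\delta},\qquad m=\lceil1+1/\delta\rceil,$$
$$\sigma_k=2^{-k}\nu^{2/(2\beta+1)},\qquad I_k=[\sigma_k,2\sigma_k),\qquad \tau_k=\nu\sigma_k^{-(1+\alpha)/2}.$$
Let $K\ge1$ be the least integer with $\sigma_K\le\nu^{2/(1+\alpha)}$. Throughout, $Z\sim N(0,I)$ and $t=1/(1+\sigma)$.

1. *Change variables.* Put $\hat\varepsilon_\sigma(y)=ty-t\,u_\theta^\omega(ty,t)$.

2. *Threshold across noise levels.* For $\sigma\in[\sigma_0,1/\nu]$, put $\varepsilon^\flat_\sigma=\hat\varepsilon_\sigma$. Now let $\sigma\in I_n$ with $1\le n\le K$, and let $v$ be a function of the noise level. For $k<n$, let $A_kv$ be the value at $\sigma$ of the least-squares polynomial of degree less than $\beta$ fitted to $v$ on $I_k$. Let $A_nv=v(\sigma)$. With $T_\tau(z)=z\mathbf 1_{|z|>\tau}$, put
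$$\varepsilon^\flat_\sigma(y)=A_0\hat\varepsilon_\cdot(y)+\sum_{k=1}^nT_{\tau_k}\big((A_k-A_{k-1})\hat\varepsilon_\cdot(y)\big).\tag{3}$$
The fits exist for almost every $y$. Use zero elsewhere.

3. *Clip and smooth.* Let $\bar\varepsilon_\sigma$ be the projection of $\varepsilon^\flat_\sigma$ onto the centered ball of radius $R$. Put $\tilde\varepsilon_\sigma=S_\sigma\bar\varepsilon_\sigma$, where
$$S_\sigma v(y)=\sum_{j=1}^m(-1)^{j-1}\binom mj\,\mathbb E\,v(y+j\sigma Z/R).$$

4. *Return to a velocity.* Set $\tilde\varepsilon_\sigma=0$ for $\sigma<\sigma_K$, and $\tilde\varepsilon_\sigma(y)=y/\sigma$ for $\sigma>1/\nu$. Define
$$\tilde u^\omega(x,t)=\big(x-\tilde\varepsilon_\sigma(x/t)\big)/t.$$

Near $t=0$ this field equals $-x/(1-t)$. It is globally Lipschitz in $x$, uniformly in $t$. Let $\tilde P_\omega$ be the image of $N(0,I)$ under its time-one flow. The construction uses neither $f$, $\Gamma$, nor the oracle.

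**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for every $0<\gamma<\gamma^*$ there is $N=N(\alpha,\beta,\gamma)$ such that, uniformly in $\omega\in[0,1]$,*
$$\|\tilde P_\omega-P_\omega\|_{\rm TV}\le\mathcal E:=(2dB)^N\nu^\gamma.$$
*In particular, $\|\tilde P_{\omega^*}-P^*\|_{\rm TV}\le\mathcal E$ and $\tilde P_{\omega^*}(\mathcal C)\ge b-\mathcal E$.*

The gain comes from the small region occupied by the jump. At noise level $\sigma$, the learned field may have error $\nu/\sqrt\sigma$ everywhere. Yet new detail at that level is confined to a tube around $\Gamma$ of mass about $\sigma^\alpha$. Outside the tube, coarser levels already predict the field. Thresholding the prediction residuals reduces the $L^1$ error to about $\nu\sigma^{(\alpha-1)/2}$, which does not grow as $\sigma\to0$ when $\alpha=1$. Appendix D contains the proof.

## 4 Filtered PDFM for Constrained Generation

It remains to find the dual variable. We first consider the idealized update of [1] and then give a finite procedure.

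### 4.1 Theoretical Algorithm

**Proposition 4.1.** *Let $a<b$. Suppose distributions $\tilde P_i$ satisfy $\|\tilde P_i-P^{(\lambda_i)}\|_{\rm TV}\le E$ for all $i$, where $\lambda_0\ge0$ and*
$$\lambda_{i+1}=[\lambda_i+\eta_i(b-\tilde P_i(\mathcal C))]_+,\qquad 0\le\eta_i\to0,\qquad\textstyle\sum_i\eta_i=\infty.$$
*Then $\limsup_i\|\tilde P_i-P^*\|_{\rm TV}\le2E$.*

With filtered flows, the limiting error is therefore at most $2\mathcal E$. No bound on the multipliers or strong concavity constant enters. The proof is in Appendix E.

### 4.2 Finite Implementation

Any primal solver meeting Assumption 3.2 is allowed. One candidate minimizes the weighted conditional FM loss
$$\mathbb E_{t,\,x_0,\,x_1\sim Q}\Big[(\mathbf 1_{\mathcal C}+\omega\mathbf 1_{\mathcal C^c})(x_1)\,|u(x_t,t)-(x_1-x_0)|^2\Big].$$
By orthogonality of conditional expectation, its excess over the unrestricted minimum is $a+\omega(1-a)$ times the squared velocity error. Excess loss at most $a\nu^2$ thus suffices.

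**Algorithm 1 (Filtered PDFM).** The inputs are $b$, a tolerance $\zeta\in(0,1)$, and a failure probability $\eta\in(0,1)$.

1. Set $J=\lceil\log_2(B/\zeta)\rceil$ and $M=\lceil\log(2J/\eta)/(2\zeta^2)\rceil$.
2. Set $\omega_-=(1-b)/(2B)$ and $\omega_+=1$. Train, filter and store a flow at $\omega_-$.
3. Repeat $J$ times:
   - Train and filter at $\omega=(\omega_-+\omega_+)/2$, and query the oracle on $M$ fresh samples.
   - If the observed pass rate is at least $b+\zeta$, store this flow and set $\omega_-=\omega$. Otherwise set $\omega_+=\omega$.
4. Return the flow stored last.

### 4.3 Constraint Guarantees on Filtered PDFM

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold and $\mathcal E\le(1-b)/2$. With probability at least $1-\eta$, the law $\tilde P$ returned by Algorithm 1 satisfies*
$$\tilde P(\mathcal C)\ge b,\qquad\|\tilde P-P^*\|_{\rm TV}\le2\mathcal E+3\zeta.$$

Taking $\zeta=\nu^\gamma$ gives an exactly feasible flow with error $O(\nu^\gamma)$. It needs $O(\log(B/\nu))$ training calls and $\tilde O(\nu^{-2\gamma})$ queries beyond those used inside training. The proof is in Appendix E.

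## 5 Optimality of the Exponent

In this section a *procedure* is any randomized rule that receives the trained fields, makes adaptive membership queries, and outputs a distribution $\hat P$. Its computation is unrestricted. Unless stated otherwise, it sees $Q$ only through the fields.

**Theorem 5.1.** *Fix $d,\alpha,\beta$, $b\in(1/2,1)$ and $\omega_0\in(0,1)$. There are $B=B(d,\beta)$ and $c>0$ such that the following holds for $\nu<c$. Suppose a procedure receives fields satisfying Assumption 3.2 for all $\omega\in[\omega_0,1]$.*

*(i) If it makes at most $c\nu^{-2(d-\alpha)/(1+\alpha)}$ queries, then on some instance satisfying Assumption 3.1,*
$$\mathbb E\|\hat P-P^*\|_{\rm TV}\ge c\nu^{2\alpha/(1+\alpha)}.$$
*This holds even when $Q=N(0,I)$ is known.*

*(ii) On some instance satisfying Assumption 3.1, $\mathbb E\|\hat P-P^*\|_{\rm TV}\ge c\nu^{2\beta/(2\beta+1)}$. This holds even when $\mathcal C$ is a known half-space.*

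The restriction $\omega\ge\omega_0$ is a bounded dual range, as in [1] and Algorithm 1. For $d\ge3$ and small $\nu$, Algorithm 1 with $\zeta=\nu^\gamma$ also respects the query budget. In the instances of part (i), rejection sampling produces $P^*$ exactly with $O(1)$ expected queries per sample. The boundary term is thus the cost of sampling without the oracle.

**Proposition 5.2.** *Let $d=1$, $Q=N(0,1)$, $\mathcal C=[0,\infty)$ and $\omega\in(0,1]$. For small $\nu$ there is a field satisfying Assumption 3.2 whose unfiltered flow has TV distance at least $c\sqrt\nu$ from $P_\omega$. Its error $u_\theta^\omega-u^\omega$ is smooth and compactly supported, with spatial $C^2$ norm bounded independently of $\nu$.*

So two bounded derivatives of the error cannot replace the filter. Both results are proved in Appendix F.

## 6 Conclusion

A piecewise smooth constraint boundary adds only $\nu^{1-o(1)}$ to the TV error of a suitably filtered flow, and the prescribed pass rate can be met exactly. Rougher boundaries cost $\nu^{2\alpha/(1+\alpha)-o(1)}$, and this exponent is optimal.

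The results have several limitations. They concern the Gaussian source and independent coupling, whereas [1] states its theorem for general choices. As in [1, Theorem 3.5], the flow runs in continuous time. We also evaluate the filter's integrals exactly and do not analyze their numerical cost. The filter needs valid values of $\nu,\alpha,\beta$, and our $N$ grows as $\gamma\uparrow\gamma^*$. We make no claim that the policy-gradient solver of [1] achieves Assumption 3.2.

## Appendix A: Related Work

**Constrained generation.** Dual training under distributional constraints appears in [7]. The problem (OPT) and its family of Lagrangian minimizers come from [1]. The work [8] treats chance constraints with the opposite KL direction and bounds the sensitivity of the ideal target, leaving solver error aside. The work [9] learns a correcting transport map and certifies feasibility through a sample margin, as our dual step does. Neither [8] nor [9] gives a TV rate in the velocity error.

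**Sampling error.** The transport inequality (9) below is known; versions appear in [3, 5]. For a stochastic sampler stopped at noise level $\sigma$, the Girsanov argument of [6] and identity (4) give error of order $\nu/\sqrt\sigma+\sigma^\alpha$. Optimizing yields the exponent $2\alpha/(2\alpha+1)$, which is strictly below $\gamma^*$ for all our parameters.

**Tools.** Thresholding multiscale details is the idea behind wavelet shrinkage [10] and sparse regularization of inverse problems [11]. Score estimates are pooled across noise levels in [12] and fitted by polynomials in [13]. The operator $S_\sigma$ is a classical finite-difference smoothing kernel. The lower bounds use the two-point and Assouad methods. What we add is the nonlinear filter (3), its analysis for densities that jump or vanish, and the resulting sharp boundary exponent.

## Appendix B: Notations

For a density $p$, let $X\sim p$ be independent of $Z$, and let $p_\sigma$ be the density of $Y=X+\sigma Z$. Write $\|\cdot\|_{\rho,\sigma}$ for the $L^\rho(p_\sigma)$ norm. Differentiating the Gaussian kernel gives
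$$\varepsilon_\sigma(y):=\mathbb E[Z\mid Y=y]=-\sigma\nabla\log p_\sigma(y),\qquad \partial_\sigma p_\sigma+\operatorname{div}(p_\sigma\varepsilon_\sigma)=0.$$
If $u$ is the exact FM velocity for $p$, then $\varepsilon_\sigma(y)=ty-t\,u(ty,t)$. Put $e_\sigma=\hat\varepsilon_\sigma-\varepsilon_\sigma$. Since $|d\sigma|=dt/t^2$,
$$\int_0^\infty\|e_\sigma\|_{2,\sigma}^2\,d\sigma=\int_0^1\mathbb E|u_\theta(x_t,t)-u(x_t,t)|^2\,dt.\tag{4}$$

## Appendix C: Proof of Lemma 2.1

Suppose two distinct multipliers give positive continuous densities. Their ratio is continuous. It equals one constant almost everywhere on $\mathcal C$ and a different constant almost everywhere on $\mathcal C^c$, and both sets have positive measure. Since $\mathbb R^d$ is connected, the ratio lies strictly between these constants on a nonempty open set. This is a contradiction. ∎

## Appendix D: Proofs for Constraint Guarantees with a Filtered FM Parameterization

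Fix $\omega$ and write $p=p_\omega=wf$. Then $0\le w\le B^2$, and $w$ is locally constant outside $\Gamma$. In this appendix, $\lesssim$ hides a factor $(2dB)^N$ with $N=N(\alpha,\beta,\gamma)$.

We may assume
$$R\ge C_0d,\qquad100BR^2\sigma_0\le1,\tag{5}$$
for a sufficiently large $C_0(\alpha,\beta,\gamma)$. Indeed, $R^2\sigma_0\le\nu^{1/(2\beta+1)}$. If (5) fails, then $1\lesssim\nu$ and the theorem is trivial.

Taylor's formula gives
$$1=\int f(x+v)\,dx\ge\mathbb E_F\exp\big(v\cdot\nabla\log f-B|v|^2/2\big).$$
So $\nabla\log f$ is sub-Gaussian under $F$, and each fixed moment is $\lesssim1$. Markov's inequality with a moment of order at least $4/\delta$ yields
$$\mathbb P(|Z|>R)+F(|\nabla\log f|>R/2)\lesssim\nu^4.\tag{6}$$
Let $G=\{|\nabla\log f|\le R\}$. By (5),
$$e^{-1}\le f(y+v)/f(y)\le e\qquad(y\in G,\ |v|\le2R\sigma_0).\tag{7}$$

We first bound the $L^1$ error of the clipped field and then convert it into a TV bound.

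### D.1 Bounding the Error of the Thresholded Field

The filter uses noise levels $s\ge\sigma$ to predict level $\sigma$. Since $w$ may vanish, comparing these levels needs care. Define
$$p^\circ_\sigma(y)=\mathbf 1_G(y)\,\mathbb E\big[p(y-\sigma Z)\mathbf 1_{|Z|\le R}\big].$$

**Lemma D.1.** *Let $0<\sigma\le s\le2\sigma_0$. Then:*

- *(a) $p^\circ_\sigma\le p_\sigma$, $\ p^\circ_\sigma\lesssim f$, and $\int(p_\sigma-p^\circ_\sigma)\lesssim\nu^4$;*
- *(b) $p^\circ_\sigma\lesssim p_s$ outside $\Gamma^{Rs}$;*
- *(c) $\int_A(p^\circ_\sigma)^2/p_s\lesssim F(A^{Rs})$ for every closed $A$.*

*Proof.* (a) The first bound is immediate, and the second follows from (7). If $|Z|\le R$ and $|\nabla\log f(X)|\le R/2$, then $X+\sigma Z\in G$ by (5). The third bound now follows from (6) and $p\le B^2f$.

(b) Let $y\in G\setminus\Gamma^{Rs}$. Then $w$ is constant on the closed ball of radius $Rs$ about $y$. By (7), $p^\circ_\sigma(y)\le e\,p(y)$ and
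$$p_s(y)\ge e^{-1}p(y)\,\mathbb P(|Z|\le R)\ge p(y)/(2e).$$

(c) Put $\kappa^2=(s^2-\sigma^2)/2$ and $g=p_{\sqrt{\sigma^2+\kappa^2}}$. Then $p_s(y)=\mathbb Eg(y+\kappa Z)$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P(|Z|\le R)^2\le p_s(y)\,\mathbb E\frac{\mathbf 1_{|Z|\le R}}{g(y+\kappa Z)}.$$
Use $(p^\circ_\sigma)^2\lesssim\mathbf 1_Gfp_\sigma$ and then (7):
$$\int_A\frac{(p^\circ_\sigma)^2}{p_s}\lesssim\int p_\sigma(y)\,\mathbb E\Big[\Big(\frac{\mathbf 1_{A^{Rs}}f}{g}\Big)(y+\kappa Z)\Big]dy=F(A^{Rs}).$$
The last equality holds because $y+\kappa Z$ has density $g$ when $y\sim p_\sigma$. ∎

**Lemma D.2.** *For $y\in G$ there is a vector polynomial $L_y$ of degree less than $\beta$, measurable in $y$, such that for $0<\sigma\le s\le2\sigma_0$,*
$$\int_{(\Gamma^{Rs})^c}|\varepsilon_s(y)-L_y(s)|\,p^\circ_\sigma(y)\,dy\lesssim\nu+(R\sigma_0)^\beta.$$

*Proof.* Let $\varepsilon^f$ be the field of Appendix B for the density $f$. For $y\in G$, write
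$$\varepsilon^f_s(y)=\frac{\mathbb E[Ze^{\psi(s)}]}{\mathbb Ee^{\psi(s)}},\qquad\psi(s)=\log f(y-sZ)-\log f(y).$$
On $[0,2\sigma_0]$, Assumption 3.1(a) and (5) give
$$|\psi|\le1+\frac{|Z|^2}{100R^2},\qquad|\psi'|\le R(1+|Z|)^2,\qquad|\psi^{(j)}|\le B|Z|^j\quad(2\le j\le\beta).$$
The denominator is therefore bounded below by an absolute constant. For $0\le j\le\beta$, the $j$th derivatives of numerator and denominator are $\lesssim R^j$. The quotient rule gives $|\partial_s^\beta\varepsilon^f_s(y)|\lesssim R^\beta$. Taking $L_y$ to be the Taylor polynomial at zero, we obtain
$$|\varepsilon^f_s(y)-L_y(s)|\lesssim(R\sigma_0)^\beta.$$

Next, $\mathbb E[(Z-\varepsilon^f_s(y))f(y-sZ)]=0$ for every $y$. Hence
$$p_s(y)(\varepsilon_s-\varepsilon_s^f)(y)=\mathbb E\big[(Z-\varepsilon^f_s(y))\,f(y-sZ)\,(w(y-sZ)-w(y))\big].$$
For $y\notin\Gamma^{Rs}$, the integrand vanishes when $|Z|\le R$. Integrating over such $y$, with $X'\sim F$, gives
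$$\int_{(\Gamma^{Rs})^c}p_s|\varepsilon_s-\varepsilon^f_s|\le B^2\,\mathbb E\big[|Z-\varepsilon^f_s(X'+sZ)|\mathbf 1_{|Z|>R}\big]\le B^2\sqrt{d\,\mathbb P(|Z|>R)}\lesssim\nu.$$
Lemma D.1(b) finishes the proof. ∎

**Lemma D.3.**
$$\int_{\sigma_K}^{1/\nu}\|\bar\varepsilon_\sigma-\varepsilon_\sigma\|_{1,\sigma}\,\frac{d\sigma}\sigma\lesssim R^{\beta+1}\nu^{\gamma^*}.$$

*Proof.* **Clipping.** Projection is nonexpansive, so
$$|\bar\varepsilon_\sigma-\varepsilon_\sigma|\le\min\{2R,|\varepsilon^\flat_\sigma-\varepsilon_\sigma|\}+|\varepsilon_\sigma|\mathbf 1_{|\varepsilon_\sigma|>R}.$$
Conditional Jensen bounds the moments of $\varepsilon_\sigma(Y)$ by those of $Z$. Thus the last term has mean $\lesssim\nu^2$. By (4) and Cauchy–Schwarz, the range $\sigma\ge\sigma_0$ contributes $\lesssim\nu/\sqrt{\sigma_0}=\nu^{2\beta/(2\beta+1)}$. For $\sigma<\sigma_0$, Lemma D.1(a) gives
$$\|\bar\varepsilon_\sigma-\varepsilon_\sigma\|_{1,\sigma}\lesssim\nu+\int|\varepsilon^\flat_\sigma-\varepsilon_\sigma|\,p^\circ_\sigma.$$

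**Decomposition.** Fix $\sigma\in I_n$ with $n\ge1$, and put $D_k=A_k-A_{k-1}$. Telescoping gives $\varepsilon_\sigma=A_0\varepsilon+\sum_{k=1}^nD_k\varepsilon$. Therefore
$$|\varepsilon^\flat_\sigma-\varepsilon_\sigma|\le|A_0e|+\sum_{k=1}^nV_k,\qquad V_k=|T_{\tau_k}(D_k\varepsilon+D_ke)-D_k\varepsilon|.$$

Every $A_k$ evaluates polynomials of degree less than $\beta$ exactly, so $D_k$ annihilates them. For $k<n$, rescale $I_k$ to $[1,2)$. The evaluation point $\sigma/\sigma_k$ lies in $[0,1]$, so expansion in an orthonormal polynomial basis gives
$$|A_kv|\le C_\beta\,\sigma_k^{-1}\int_{I_k}|v|.$$
Associate with $A_k$ the uniform probability on $I_k$ if $k<n$, and the point mass at $\sigma$ if $k=n$. Let $\mu_k$ be the sum of the measures associated with $A_k$ and $A_{k-1}$. It is supported in $[\sigma,4\sigma_k]$, and $|D_kv|\lesssim\int|v|\,d\mu_k$. Put
$$N_k^2=\int\|e_s\|_{2,s}^2\,\mu_k(ds).$$
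By (4), the average of $N_k^2$ over $\sigma\in I_n$ is at most $2\nu^2/\sigma_k$.

For the first term, Cauchy–Schwarz and Lemma D.1(c) with $A=\mathbb R^d$ give $\int|A_0e|\,p^\circ_\sigma\lesssim\nu/\sqrt{\sigma_0}$.

**Thresholding.** For vectors $z,z'$,
$$|T_\tau(z+z')-z|\le\min\{\tau+|z'|,\ |z|+2|z'|^2/\tau\}.\tag{8}$$
The first bound holds because $T_\tau$ moves a point by at most $\tau$. For the second, the error exceeds $|z|$ only if $|z+z'|>\tau$ and $|z'|>|z|$. In that case it equals $|z'|$, and $2|z'|>\tau$.

Let $U_k=\Gamma^{4R\sigma_k}$. On $U_k$, use the first bound in (8), Lemma D.1(a,c), and $F(\Gamma^{8R\sigma_k})\lesssim R\sigma_k^\alpha$:
$$\int_{U_k}V_k\,p^\circ_\sigma\lesssim R\tau_k\sigma_k^\alpha+(R\sigma_k^\alpha)^{1/2}N_k\lesssim R\big(\tau_k\sigma_k^\alpha+N_k^2/\tau_k\big).$$
Outside $U_k$, use the second bound in (8). Lemma D.1(b) controls $|D_ke|^2$, and Lemma D.2 controls $D_k\varepsilon_\cdot(y)=D_k(\varepsilon_\cdot(y)-L_y)$. Thus
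$$\int_{U_k^c}V_k\,p^\circ_\sigma\lesssim\nu+(R\sigma_0)^\beta+N_k^2/\tau_k.$$

**Summation.** We have $\sigma_0^\beta=\nu^{2\beta/(2\beta+1)}$. Since $\sigma_k>\frac12\nu^{2/(1+\alpha)}$ and $\alpha\le1$,
$$\tau_k\sigma_k^\alpha=\frac{\nu^2}{\sigma_k\tau_k}=\nu\sigma_k^{(\alpha-1)/2}\le2\nu^{2\alpha/(1+\alpha)}.$$
So the average of $\int V_kp_\sigma^\circ$ over $\sigma\in I_n$ is $\lesssim R^\beta\nu^{\gamma^*}$. On $I_n$, the measure $d\sigma/\sigma$ is at most the uniform probability measure. There are at most $K^2$ pairs $(k,n)$, and $K^2\lesssim\log^2(2/\nu)\lesssim R$. Summing proves the lemma. ∎

### D.2 Bounding the Transport Error

**Lemma D.4.** *For $\sigma\in[\sigma_K,1/\nu]$,*
$$\sigma\int\big|\operatorname{div}\big(p_\sigma(\tilde\varepsilon_\sigma-\varepsilon_\sigma)\big)\big|\,dy\lesssim R^2\|\bar\varepsilon_\sigma-\varepsilon_\sigma\|_{1,\sigma}^{1-\delta}+R^{-m}.$$

*Proof.* We omit $\sigma$ from the norms. Let $\rho>1$ satisfy $\rho^2=2/(2-\delta)$, and let $\rho'$ be its conjugate exponent. Since $\sigma\nabla p_\sigma=-p_\sigma\varepsilon_\sigma$ and $\|\varepsilon_\sigma\|_{\rho'}\lesssim1$, Hölder's inequality gives
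$$\sigma\int|\operatorname{div}(p_\sigma v)|\lesssim\|v\|_*:=\|v\|_\rho+\sigma\|\operatorname{div}v\|_\rho.$$

We use two facts. First,
$$\frac{p_\sigma(y-\sigma\xi)}{p_\sigma(y)}=\mathbb E\big[e^{\xi\cdot Z-|\xi|^2/2}\mid Y=y\big].$$
Conditional Jensen and Hölder then give the shift bound
$$\|g(\cdot+\sigma\xi)\|_\rho\le e^{\rho'|\xi|^2}\|g\|_{\rho^2}.$$
All shifts below have $|\xi|\le m|Z|/R$. By (5), $\mathbb E[(1+|Z|)^me^{\rho'm^2|Z|^2/R^2}]\lesssim1$.

Second, for each multi-index $l$, the ratio $\sigma^{|l|}\partial^lp_\sigma/p_\sigma$ is, up to sign, the conditional expectation of a Hermite polynomial in $Z$. Each entry of $\sigma^j\nabla^j\varepsilon_\sigma$ is a universal polynomial in these ratios. Jensen and Hölder give
$$\sigma^j\|\nabla^j\varepsilon_\sigma\|_{\rho^2}\lesssim1\qquad(j\le m+1).$$
These derivatives also grow at most polynomially in $y$, since $p_\sigma$ has a Gaussian lower bound. This justifies differentiating the Gaussian averages below.

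Put $v=\bar\varepsilon_\sigma-\varepsilon_\sigma$, so that $\tilde\varepsilon_\sigma-\varepsilon_\sigma=S_\sigma v+(S_\sigma\varepsilon_\sigma-\varepsilon_\sigma)$. Differentiating the Gaussian kernel gives
$$\operatorname{div}\mathbb Ev(y+j\sigma Z/R)=\frac R{j\sigma}\,\mathbb E[Z\cdot v(y+j\sigma Z/R)].$$
Minkowski's inequality, the shift bound and interpolation imply
$$\|S_\sigma v\|_*\lesssim R\|v\|_{\rho^2}\le R\|v\|_1^{1-\delta}\|v\|_2^\delta\lesssim R^2\|v\|_1^{1-\delta},$$
where we used $\|v\|_2\le R+\sqrt d$.

The remaining term is an $m$th finite difference:
$$(\varepsilon_\sigma-S_\sigma\varepsilon_\sigma)(y)=\Big(-\frac\sigma R\Big)^m\mathbb E\int_{[0,1]^m}\nabla^m\varepsilon_\sigma\Big(y+\frac{\sigma Z}{R}\sum_it_i\Big)[Z,\dots,Z]\,dt.$$
Apply both facts to this identity and to its divergence. They give $\|\varepsilon_\sigma-S_\sigma\varepsilon_\sigma\|_*\lesssim R^{-m}$. ∎

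### D.3 Proof of Theorem 3.3

Along a trajectory $x_t$ of the filtered flow, $y_\sigma=x_t/t$ solves $dy_\sigma/d\sigma=\tilde\varepsilon_\sigma(y_\sigma)$. At $\sigma=1/\nu$ it has law $N(0,\nu^{-2}I)$. By convexity of TV and the bound for translated Gaussians, this law is within $\nu\mathbb E|X|\lesssim\nu$ of $p_{1/\nu}$. For $\sigma<\sigma_K$ the point $y_\sigma$ is constant, and it equals the output.

Let $\Psi_\sigma$ be the flow from level $1/\nu$ down to $\sigma\ge\sigma_K$. It is a diffeomorphism, because $\tilde\varepsilon$ has bounded spatial derivatives of every order on this range. Liouville's formula and the continuity equation give, for almost every $\sigma$,
$$\partial_\sigma\big[p_\sigma(\Psi_\sigma)\det D\Psi_\sigma\big]=\operatorname{div}\big(p_\sigma(\tilde\varepsilon_\sigma-\varepsilon_\sigma)\big)(\Psi_\sigma)\,\det D\Psi_\sigma.$$
Integrating and changing variables yields
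$$\|(\Psi_{\sigma_K})_\#p_{1/\nu}-p_{\sigma_K}\|_{L^1}\le\int_{\sigma_K}^{1/\nu}\!\!\int\big|\operatorname{div}\big(p_\sigma(\tilde\varepsilon_\sigma-\varepsilon_\sigma)\big)\big|\,dy\,d\sigma.\tag{9}$$
Let $\Lambda=\log(1/(\nu\sigma_K))\lesssim R$. By Lemma D.4, Hölder's inequality for $d\sigma/\sigma$, and Lemma D.3, the right side is
$$\lesssim R^2\Lambda^\delta\big(R^{\beta+1}\nu^{\gamma^*}\big)^{1-\delta}+\Lambda R^{-m}\lesssim R^{\beta+5}\nu^{\gamma^*}+\nu\lesssim\nu^\gamma.$$
The last step uses $\beta+5\le4\beta+2$.

Finally, $w(y-v)=w(y)$ unless $y\in\Gamma^{|v|}$. Hence
$$\|p(\cdot-v)-p\|_{L^1}\le B^2|v|\,\mathbb E_F|\nabla\log f|+B^3|v|^\alpha.$$
Averaging over $v=\sigma_KZ$ gives $\|p_{\sigma_K}-p\|_{L^1}\lesssim\sigma_K^\alpha\le\nu^{\gamma^*}$. Adding the initial, transport and terminal errors proves the theorem. ∎

## Appendix E: Proofs for Constraint Guarantees on Filtered PDFM

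### E.1 Proof of Proposition 4.1

By (2), $\lambda\mapsto P^{(\lambda)}(\mathcal C)$ increases from $a$ to $1$ and is $1$-Lipschitz. Thus $\pi_i=P^{(\lambda_i)}(\mathcal C)$ satisfies $|\pi_{i+1}-\pi_i|\le\eta_i$.

Fix $\zeta>0$, let $W=[b-E-\zeta,b+E+\zeta]$, and discard finitely many steps so that $\eta_i<\zeta$. If $\pi_i$ is below $W$, then $\lambda_i$ rises by at least $\zeta\eta_i$. If it is above $W$, then $\lambda_i$ falls by at least $\zeta\eta_i$ or reaches zero, where the pass rate is $a<b$. No step can cross $W$. Since $\sum_i\eta_i=\infty$, the sequence enters $W$.

Each later step either starts in $W$ or moves toward it, so $\pi_i$ stays within $\zeta$ of $W$. Letting $\zeta\to0$ gives $\limsup_i|\pi_i-b|\le E$. Now apply (1) and the triangle inequality. ∎

### E.2 Proof of Theorem 4.2

Apply Hoeffding's inequality conditionally on each trained flow, followed by a union bound. With probability at least $1-\eta$, all $J$ observed pass rates are within $\zeta$ of their means. We work on this event.

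Every flow stored inside the loop has pass rate at least $b$. So does the initial flow: since $1-\pi(\omega)\le B\omega$, its pass rate is at least $(1+b)/2-\mathcal E\ge b$. This proves feasibility. By Theorem 3.3, the final lower endpoint then satisfies
$$\pi(\omega_-)\ge\max\{a,b-\mathcal E\}\ge\pi^*-\mathcal E.$$

The final upper endpoint either equals $1$ or was rejected. In the first case $\pi(\omega_+)=a$. In the second, $\pi(\omega_+)\le b+2\zeta+\mathcal E$. Since $|\pi'|\le1/a\le B$ and $\omega_+-\omega_-\le2^{-J}\le\zeta/B$, both cases give
$$\pi(\omega_-)\le\pi^*+\mathcal E+3\zeta.$$
Equation (1) and Theorem 3.3 complete the proof. ∎

## Appendix F: Proofs for Optimality of the Exponent

Here implicit constants may depend on $d,\alpha,\beta,b,\omega_0$, and $\varphi$ is the standard Gaussian density.

**Lemma F.1.** *Let $p,p'$ be densities bounded above and below by positive constant multiples of $\varphi$. Suppose $p-p'=\partial_1H$, where $H$ is bounded, absolutely continuous in $x_1$, and supported in $[0,2]^d$. Then their exact FM velocities $u,u'$ satisfy, along the path for $p$,*
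$$\int_0^1\mathbb E|u'(x_t,t)-u(x_t,t)|^2\,dt\lesssim\|H\|_{L^2}\|\partial_1H\|_{L^2}.$$

*Proof.* Let $\varepsilon'$ be the noise field for $p'$, and let $\mathbf e_1$ be the first coordinate vector. Subtract the two posterior formulas and then integrate by parts in $x_1$. With $X\sim p$, this gives
$$\begin{aligned}(\varepsilon_\sigma-\varepsilon'_\sigma)(Y)&=\mathbb E\Big[\frac{\partial_1H}p(X)\,\big(Z-\varepsilon'_\sigma(Y)\big)\,\Big|\,Y\Big]\\&=\frac1\sigma\,\mathbb E\Big[\frac Hp(X)\,\big(\mathbf e_1-Z_1(Z-\varepsilon'_\sigma(Y))\big)\,\Big|\,Y\Big].\end{aligned}$$
Comparison with the posterior for a Gaussian prior gives
$$|\varepsilon'_\sigma(Y)|\lesssim1+\frac{\sigma|Y|}{1+\sigma^2}\le1+|X|+|Z|.$$
On $[0,2]^d$, both $|X|$ and $1/p(X)$ are bounded. Conditional Jensen therefore yields
$$\|\varepsilon_\sigma-\varepsilon'_\sigma\|_{2,\sigma}^2\lesssim\min\{\|\partial_1H\|_{L^2}^2,\ \sigma^{-2}\|H\|_{L^2}^2\}.$$
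Integrate over $\sigma$ and use (4). ∎

### F.1 Proof of Theorem 5.1(i)

**The instances.** Let $q=f=\varphi$, and let $\ell$ be the reciprocal of a large integer. Tile the slab $[0,\ell\lceil\ell^{\alpha-1}\rceil]\times[0,1]^{d-1}$ by $n\asymp\ell^{\alpha-d}$ cubes of side $\ell$. Cut cube $i$ perpendicular to the first axis into closed boxes $W_i^+,W_i^-$ of equal Gaussian mass. For $\xi\in\{+,-\}^n$, put
$$\mathcal C_\xi=\{x_1\le0\}\cup\bigcup_iW_i^{\xi_i}.$$
All these sets have the same mass $a=1/2+O(\ell^\alpha)$. For small $\ell$, the difference $b-a$ is bounded below.

Let $\Gamma$ consist of $\{x_1=0\}$ and all box boundaries. For $\ell\le r\le1$, the set $\Gamma^r$ lies in a slab of width $2\ell^\alpha+2r\le4r^\alpha$. For $r<\ell$, its Gaussian mass is
$$\lesssim r+n\ell^{d-1}r\lesssim\ell^{\alpha-1}r\le r^\alpha.$$
Thus Assumption 3.1 holds with $B$ depending only on $d$.

**The fields.** On every instance, supply the exact velocities for $\xi^0=(+,\dots,+)$. For $\omega\ge\omega_0$, all target densities lie between $\omega_0\varphi$ and $2\varphi$. The difference between the targets for $\xi$ and $\xi^0$ is bounded. Because $\varphi$ is a product density, this difference integrates to zero along almost every $x_1$-segment crossing a cube. Its primitive $H$ is therefore $O(\ell)$ and supported in the slab, which has volume $O(\ell^\alpha)$.

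Lemma F.1 bounds the squared velocity error by $O(\ell^{1+\alpha})$. Choosing $\ell\asymp\nu^{2/(1+\alpha)}$ with a small enough constant gives Assumption 3.2 for all $\xi$ and all $\omega\ge\omega_0$.

**The error.** Draw $\xi$ uniformly. Strengthen the oracle so that a query reveals the signs of all cubes containing the queried point. There are at most $2^d$ such cubes. After at most $n/2^{d+1}$ queries, at least $n/2$ signs remain hidden. They are uniform conditionally on the transcript and the procedure's randomness.

Depending on $\xi_i$, the value $P^*(W_i^+)$ equals $\frac baQ(W_i^+)$ or $\frac{1-b}{1-a}Q(W_i^+)$. These values differ by $\gtrsim\ell^d$. For each hidden sign, the conditional expected error of $\hat P$ on the interior of $W_i^+$ is thus $\gtrsim\ell^d$. The interiors are disjoint, so
$$\mathbb E\|\hat P-P^*\|_{\rm TV}\gtrsim n\ell^d\asymp\nu^{2\alpha/(1+\alpha)}.$$
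Some fixed $\xi$ attains this bound. Finally, $n\asymp\nu^{-2(d-\alpha)/(1+\alpha)}$, which gives the stated query budget. ∎

### F.2 Proof of Theorem 5.1(ii)

Let $\mathcal C=\{x_1\ge0\}$, and fix a nonzero $\chi\in C_c^\infty((0,1)^d)$. Put
$$H=\ell^{\beta+1}\chi(x)\sin(x_1/\ell),\qquad q=\varphi,\qquad q'=\varphi+\partial_1H.$$
The function $\partial_1H/\varphi$ is $O(\ell^\beta)$ and has uniformly bounded derivatives through order $\beta$. For small $\ell$, both densities satisfy Assumption 3.1 with $h=1$, $a=1/2$ and a common $B(d,\beta)$.

Supply the exact velocities for $q$ in both instances. Lemma F.1 bounds their squared error by $O(\ell^{2\beta+1})$, so a suitable $\ell\asymp\nu^{2/(2\beta+1)}$ gives Assumption 3.2. The two optima are at TV distance $b\|\partial_1H\|_{L^1}\gtrsim\ell^\beta$. The procedure receives identical information in the two instances. By the triangle inequality, its expected error is at least half this distance in one of them. ∎

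### F.3 Proof of Proposition 5.2

The exact flow $\Phi_t$ is the increasing map from $N(0,1)$ to the law of $x_t$. It is a smooth family of diffeomorphisms for $t\in[1/4,1/2]$. The map $\Phi_1$ is a homeomorphism, since $p_\omega>0$.

Fix a nonzero $\chi\in C_c^\infty(\mathbb R)$ and put $H(x)=\ell^2\chi(x)\sin(x/\ell)$. Let $\vartheta$ be smooth, equal to $0$ for $t\le1/4$ and to $1$ for $t\ge1/2$. For small $\ell$, the map $\Psi_t=\mathrm{id}+\vartheta(t)H$ is a diffeomorphism. Its inverse has uniformly bounded first and second spatial derivatives.

The velocity of $\Phi_t\circ\Psi_t$ differs from $u^\omega(x,t)$ by
$$\vartheta'(t)\,\Phi_t'(z)\,H(\Psi_t^{-1}(z)),\qquad z=\Phi_t^{-1}(x).$$
This difference is smooth, compactly supported, of size $O(\ell^2)$, and bounded in spatial $C^2$ norm. Because $\Phi_1$ is a homeomorphism, the terminal TV error equals
$$\frac12\int\big|\varphi(x+H(x))(1+H'(x))-\varphi(x)\big|\,dx=\frac12\int\varphi|H'|\,dx+O(\ell^2)\gtrsim\ell.$$
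Take $\ell$ to be a small constant multiple of $\sqrt\nu$. ∎
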